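# Exponential Sensitivity of Equilibrium Path Flows on Planar Networks with Three Origin-Destination Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu and Magnanti showed that, under their regularity assumptions, equilibrium path flows can follow a cost perturbation at a bounded rate. We show that this rate can be $2^{\Omega(m)}$ on a planar directed network with $m$ links, however the path flows are selected. The network has three origin-destination pairs, all on its outer face, and separable affine costs with unit slopes and coefficients of polynomial magnitude. The bound follows from a representation theorem: every rational polytope is affinely isomorphic to the set of origin-specific equilibrium flows of some planar network with three such pairs.

For three origins, $2^{\Theta(m)}$ is the exact order of the worst ratio of path flow change to link flow change. For two origins the ratio is $O(m)$. It is $O(km)$, for a suitable initial path flow, in acyclic planar networks whose zones lie on the outer face with the $k$ origins consecutive.

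**Key words.** Sensitivity Analysis, Traffic Equilibrium, Path Flows, Planar Networks, Multicommodity Flows.

## 1. Introduction

A traffic equilibrium model is often asked whose traffic uses a link, as well as how much. Since path flows are rarely unique, the analyst selects one pattern and hopes that it moves little when the data move little. This paper asks whether such a selection exists on networks that are planar and have very few origin-destination (O-D) pairs.

Qiu and Magnanti [1987, Lemma 4.1.2 and property (ii) of Section 4.1] proved a positive result under their Assumptions 2.1–2.4. Given an equilibrium path flow $h^*$ at parameter $\varepsilon^*$, nearby problems have equilibrium path flows satisfying

$$\|h(\varepsilon)-h^*\|\le M_2\|\varepsilon-\varepsilon^*\|. \tag{1.1}$$

They did not estimate $M_2$ in terms of the network. Lu and Nie [2010] proved continuity of the set of equilibrium path flows and of selections such as maximum entropy. Bar-Gera, Boyce and Nie [2012] compared the path flows produced by assignment software.

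Large effects are known in multicommodity networks. Englert, Franke and Olbrich [2010] and Lin, Roughgarden, Tardos and Walkover [2011] found them in link flows and travel times when demands change or links are removed. Itai [1978] reduced linear programming to two-commodity flow. De Loera and Onn [2006], whose result is closest to ours, represented every rational polytope as an $r\times c\times3$ transportation polytope. Such a polytope describes the ways to divide a bipartite flow among three commodities.

These reductions do not produce planar networks, and inserting a node at a crossing lets traffic turn there. Planarity can in fact help: Nagamochi and Ibaraki [1990] proved integrality for a class of balanced, acyclic, planar multicommodity problems.

We show that universality nevertheless holds in the plane, with three O-D pairs on the outer face and a single class of users. It also holds parametrically, with tolls moving the right-hand side of the represented linear system. As a result, $M_2$ can be exponential for every selection, although the cost Jacobian is the identity and only a bounded number of link flows change. To our knowledge, neither planar statement was known.

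The construction borrows two ideas. One is an asymmetric distance with a triangular unit ball, of the kind used for directed multiflows by Hirai and Koichi [2011]. The other is the switching component of discrete tomography, a signed point set with zero line sums (see Gardner, Gritzmann and Prangenberg [1999]).

Section 2 formulates the problem. Section 3 proves the representation theorem and the lower bound. Section 4 gives upper bounds, which show that both the third origin and directed cycles are needed. Section 5 gives an example concerning integrality.

## 2. Formulation

Consider a directed network with $m$ links, $k$ origins and fixed demands $d$. Origins and destinations are called *zones*. Let $\Delta$ and $\Gamma$ be the link-path and O-D pair-path incidence matrices, with all paths allowed. Put

$$H(f)=\{h\ge0\mid \Delta h=f,\ \Gamma h=d\},\qquad \Omega(d)=\{f\mid H(f)\neq\emptyset\}.$$

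For link costs $C(f,\varepsilon)$, the equilibrium problem is

$$\text{find } f\in\Omega(d)\text{ with } C(f,\varepsilon)^T(f'-f)\ge0\quad\text{for all } f'\in\Omega(d).$$

Costs are positive throughout. We therefore call $f$ an *equilibrium link flow* if it minimizes $c^Tf$ over $\Omega(d)$ for some $c>0$.

**Definition 2.1.** The set $X(f)$ of *origin flows* consists of all $x=(x^1,\dots,x^k)\ge0$ with $\sum_s x^s=f$, where $x^s$ is a link flow that delivers the demands of origin $s$ and is otherwise conserved.

**Definition 2.2.** Let $f^*$ be an equilibrium link flow and $h^*\in H(f^*)$. The *amplification* $M(h^*)$ is the least $M$ such that every equilibrium link flow $f$ admits some $h\in H(f)$ with $\|h-h^*\|_1\le M\|f-f^*\|_1$.

If $h,h^*$ induce the origin flows $x,x^*$, then

$$\|x-x^*\|_\infty\le\|h-h^*\|_1. \tag{2.1}$$

The next lemma supplies a converse.

**Lemma 2.1.** Let $f$ be an equilibrium link flow for $c>0$, and let $x\in X(f)$.

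(a) Each $x^s$ is acyclic and decomposes into shortest paths.

(b) If a feasible path flow $h^*$ induces $x^*$, then some $h\in H(f)$ satisfies $\|h-h^*\|_1\le2\|x-x^*\|_1$.

**Proof.** (a) The cost $c^Tf$ equals that of sending all demand along shortest paths. A cycle or a longer path in any decomposition of $x$ would make it larger.

(b) For each origin $s$ and link $a$ in turn, delete path flow of $s$ through $a$ until at most $x^s_a$ remains. The total deleted is at most $\|x-x^*\|_1$. The unused part of $x^s$ is an acyclic flow that delivers exactly the deleted demands. Decompose it into paths and add them. □

**Example 2.1.** Suppose three one-way streets pass through a node, each with a fixed total flow. Suppose they are used by the O-D pairs $\{2,3\}$, $\{3,1\}$ and $\{1,2\}$, respectively. At the node, the first street can gain $\theta$ units of pair 2, the second $\theta$ units of pair 3, and the third $\theta$ units of pair 1. Each street loses $\theta$ units of its other pair, so no total changes. If only two of the streets meet, conservation forces $\theta=0$. Thus a triple crossing holds a variable, while an ordinary crossing does not.

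We prove the following statements.

(i) Every system $Ay=\varepsilon$, $0\le y\le1$, where $A$ has entries in $\{0,\pm1\}$ and no zero row or column, describes the equilibrium origin flows of a planar network with three O-D pairs (Theorem 3.2.1).

(ii) On some of these networks, $M(h^*)\ge2^{\Omega(m)}$ for every $h^*\in H(f^*)$ (Corollary 3.2.2).

(iii) Always $M(h^*)\le2km(k+1)^m$. Polynomial bounds hold for two origins and, with a suitable $h^*$, for the acyclic planar networks of Theorem 4.2.1.

## 3. Description of the Construction

Let $A$ be an $r\times n$ matrix with entries in $\{0,\pm1\}$, with $L$ nonzero entries and no zero row or column. We say that $A$ has *width* $\omega$ if its rows and columns can be divided among nonempty *stations* $0,\dots,R$ so that:

- the row and column of each nonzero entry lie at equal or adjacent stations;
- the rows and columns at any one station contain at most $\omega$ nonzero entries together.

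One station always suffices, with $\omega=L$. We first represent $A$ by segments in the plane, and then turn the segments into a traffic network.

### 3.1. Representing a linear system by segments

Put

$$D_1=(0,1),\qquad D_2=(-1,-1),\qquad D_3=(1,0).$$

A *wire of type $i$* is a segment directed along $D_i$. In a family of wires on distinct lines, a *switch* is a point lying on three wires.

**Lemma 3.1.1.** Some family of $O(L)$ wires on distinct lines has the following properties.

(a) Each switch is interior to its three wires. The switches are partitioned into sets $S_1,\dots,S_n$, and each switch $v$ has a sign $\sigma(v)=\pm1$.

(b) Each row $\rho$ has three *row wires*, one of each type. Each of them contains one switch of $S_j$, with sign $-A_{\rho j}$, for every $j$ with $A_{\rho j}\ne0$, and no other switch. Every remaining wire contains exactly two switches, from the same $S_j$ and of opposite signs. Each $S_j$ has at least one such wire.

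(c) If a function $\theta$ on the switches sums to zero on every wire, then $\theta(v)=\sigma(v)\eta_j$ for $v\in S_j$, where $A\eta=0$.

(d) The wires lie in $[-1,R+5]\times[-1,5]$. They can be assigned to stations, $O(\omega)$ to each, so that those at station $e$ lie within distance $O(1)$ of $(e,0)$. Their endpoints have a common denominator $O(L^3)$.

**Proof.** See Appendix A. □

### 3.2. The network and its equilibria

Define linear functions on the plane by

$$\pi_1(p)=p_1-2p_2,\qquad \pi_2(p)=p_1+p_2,\qquad \pi_3(p)=p_2-2p_1.$$

Give a link with displacement $u\neq0$ the length $\ell=\max_i\pi_i(u)$. This is positive, because the three values sum to zero and are not all zero.

Call the link *open* to pair $i$ if $\pi_i(u)=\ell$. A path from $p$ to $p'$ has length at least $\pi_i(p'-p)$, with equality exactly when all its links are open to $i$.

Indices of pairs and types are taken modulo 3. Since $\pi_i(D_i)=-2$ and $\pi_j(D_i)=1$ for $j\ne i$, a wire of type $i$ is open to exactly the pairs $i+1$ and $i+2$.

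Let $W=R+40$. Give each pair a *supply trunk* and a *collector trunk*. These are directed segments spanning $-W\le p_1\le W$, specified below by their direction and their height at $p_1=0$.

| Pair | Trunk direction | Supply height | Collector height | Feeder direction |
|---|---|---|---|---|
| 1 | $(1,-1/W)$ | $7$ | $-6$ | $(1,-1)$ |
| 2 | $(1,1/W)$ | $-3$ | $10$ | $(1,2)$ |
| 3 | $(-1,0)$ | $-9$ | $13$ | $(-2,1)$ |

For each wire and each pair to which it is open, draw two *feeders* in that pair's feeder direction. The entry feeder runs from the supply trunk to the start of the wire. The exit feeder runs from the end of the wire to the collector trunk. Feeders have horizontal extent at most 28, so they do meet the trunks.

Evaluating the $\pi_i$ shows that each trunk and feeder is open only to its own pair. We call their links *private*.

Place a node at every endpoint and every crossing. Only feeders of the same pair can overlap, and we merge them where they do. The result is a plane network. Every wire or feeder meets $O(\omega)$ segments, so there are $O(\omega L)$ nodes and links.

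Let the origin $s_i$ be the start of supply trunk $i$, and the destination $t_i$ the end of collector trunk $i$. The network lies in $[-W,W]\times[-10,14]$, and the zones lie on the boundary of this rectangle in the order $s_1,s_2,s_3,t_1,t_2,t_3$. Each pair has a path of open links, so its shortest paths are exactly its paths of open links.

We now define flows $x(y)$, affine in $y\in\mathbb R^n$. A wire of type $i$ carries a constant total $F$, of which an amount $\varphi$ belongs to pair $i+1$ and $F-\varphi$ to pair $i+2$. On passing a switch $v\in S_j$, the amount $\varphi$ increases by $\sigma(v)y_j$. The constants are chosen as follows.

- For each $j$, select one two-switch wire of $S_j$ that is not a row wire, and call it the *gauge*. On it take $F=1$. Start $\varphi$ at 0 if the first switch is positive, and at 1 otherwise.
- On every other wire, take $F=2n$ and start $\varphi$ at $n$.

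Entry feeders bring the initial amounts, and exit feeders remove the final amounts. The trunks distribute and collect these flows. The demand $d_i$ is the total entry flow of pair $i$.

At a switch each pair gains on one wire what it loses on another, so flow is conserved. Between its two switches, the gauge of $S_j$ carries $y_j$ units of one pair and $1-y_j$ of the other. For $y\in[0,1]^n$, on every other wire $\varphi$ stays within $n$ of its initial value. Hence

$$x(y)\ge0\iff y\in[0,1]^n. \tag{3.2.1}$$

By Lemma 3.1.1(b), the total change of $\varphi$ is $-(Ay)_\rho$ on a wire of row $\rho$, and zero on the remaining wires. Thus the flows on private links depend only on $Ay$, and

$$x^1(y)+x^2(y)+x^3(y)=f^0+EAy \tag{3.2.2}$$

for an integer vector $f^0$ and a matrix $E$.

Column $\rho$ of $E$ moves one unit of each pair from one exit feeder to another, and adjusts the collector trunk between them. Its entries are therefore in $\{0,\pm1\}$, and $O(\omega)$ of them are nonzero.

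**Theorem 3.2.1.** Let $B=\{Ay\mid y\in[0,1]^n\}$. The planar network above, with $O(\omega L)$ links and three O-D pairs, admits costs

$$C(f,\varepsilon)=f+q-E\varepsilon$$

with the following properties.

(a) The vectors $q$ and $d$ are integral, with entries bounded by a polynomial in $L$. The costs are positive for $f\ge0$ and $\varepsilon\in B$.

(b) For $\varepsilon\in B$, the equilibrium problem has the unique solution $f(\varepsilon)=f^0+E\varepsilon$.

(c) For $\varepsilon\in B$,

$$X(f(\varepsilon))=\{x(y)\mid Ay=\varepsilon,\ 0\le y\le1\}.$$

Each $y_j$ is one of the coordinates of $x(y)$.

**Proof.** (a) The segments have nine directions, each proportional to an integer vector with entries $O(L)$. By Lemma 3.1.1(d) and Cramer's rule, the nodes have a common denominator $N$ of polynomial size. So $N\ell$ is a positive integer vector. Put

$$K=N(1+d_1+d_2+d_3),\qquad q=K\ell-f^0.$$

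Then $C(f,\varepsilon)=K\ell+f-f(\varepsilon)$.

Choose $y^0\in[0,1]^n$ with $Ay^0=\varepsilon$. The flow $x^i(y^0)$ is nonnegative and uses only links along which $\pi_i$ increases, so it is acyclic. Consequently $f_a(\varepsilon)\le d_1+d_2+d_3<K\ell_a$, which gives positivity.

(b) At $f(\varepsilon)$ the costs are $K\ell$, and $x(y^0)$ decomposes into shortest paths. Thus $f(\varepsilon)$ is a solution. It is unique because $\nabla_fC$ is the identity.

(c) The inclusion $\supseteq$ follows from (3.2.1) and (3.2.2), and the gauges display the $y_j$ as coordinates.

Conversely, let $x\in X(f(\varepsilon))$ and put $z=x-x(y^0)$. Each $z^i$ is a circulation, and $z^1+z^2+z^3=0$. By Lemma 2.1(a), $z^i$ vanishes on links not open to $i$. Hence $z$ vanishes on private links. On a link $a$ of a wire of type $i$, it has the form

$$z^{i+1}_a=\tau_a,\qquad z^{i+2}_a=-\tau_a.$$

At most one wire of each type contains a given node $v$. Let $J_i(v)$ be the value of $\tau$ on the type $i$ link leaving $v$, minus its value on the type $i$ link entering $v$. A missing link contributes zero. Conservation of pair $i$ reads $J_{i-1}(v)-J_{i+1}(v)=0$. Therefore

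$$J_1(v)=J_2(v)=J_3(v)=:\theta(v). \tag{3.2.3}$$

If $v$ is not a switch, some type is missing and $\theta(v)=0$. The jumps along each wire sum to zero. Lemma 3.1.1(c) now gives $\theta(v)=\sigma(v)\eta_j$ on $S_j$, with $A\eta=0$.

It follows that $x$ and $x(y^0+\eta)$ agree on the wires. They agree on private links because $A\eta=0$. Finally, (3.2.1) gives $y^0+\eta\in[0,1]^n$. □

**Corollary 3.2.1.** Every nonempty rational polytope is affinely isomorphic to the set of equilibrium origin flows of a planar network with three O-D pairs on the outer face.

**Proof.** Translate the polytope and add slack variables to write it as $\{y\ge0\mid A'y=b\}$, with $A'$ integral. Delete zero rows. Boundedness excludes zero columns. Introduce copies of variables, tied by equations $y_j-y_j'=0$, to make all coefficients $0$ or $\pm1$. Scale the polytope into the unit cube and apply Theorem 3.2.1. □

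**Corollary 3.2.2.** For each $T\ge1$ there is a planar network with $O(T)$ links, three O-D pairs on the outer face, and costs depending on a scalar $\varepsilon$, such that:

(a) The costs are affine, $\nabla_fC$ is the identity, and all data are half-integers bounded by a polynomial in $T$.

(b) For $|\varepsilon|\le2^{-T-1}$, the equilibrium link costs do not depend on $\varepsilon$. Only $O(1)$ link flows differ from their values at $0$, each by $|\varepsilon|$.

(c) For these $\varepsilon$, all $h^*\in H(f(0))$ and all $h\in H(f(\varepsilon))$ satisfy

$$\|h-h^*\|_1\ge2^T|\varepsilon|.$$

In particular, $M(h^*)\ge2^{\Omega(m)}$ for every $h^*\in H(f(0))$.

**Proof.** Apply Theorem 3.2.1 to the system

$$y_0=\tfrac12+\varepsilon,\qquad y_j'-y_j=0,\qquad y_{j+1}-y_j-y_j'=-\tfrac12\qquad(0\le j<T).$$

Put $y_j$, $y_j'$ and the equations with index $j$ at station $j$, and the first equation at station 0. Then $L=O(T)$ and $\omega=O(1)$. Only one right-hand side moves, which gives (a) and (b).

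The unique solution is $y_j=y_j'=\frac12+2^j\varepsilon$, and it lies in the unit cube on the stated interval. Thus the origin flows are unique, and one coordinate changes by $2^T\varepsilon$. Inequality (2.1) gives (c). □

**Remarks.**

(i) Affine costs with identity Jacobian satisfy Assumptions 2.1–2.4 of Qiu and Magnanti. Hence (1.1), in the norm $\|\cdot\|_1$, requires $M_2\ge2^T$. This applies to their nearest-point selection, to maximum entropy, and to every other selection.

(ii) The interval in Corollary 3.2.2 is exponentially short. This is unavoidable, since path flows cannot change by more than twice the total demand.

(iii) Equation (3.2.3) is equivalent to $\sum_iJ_i(v)D_i=0$. It says that $\tau$ is an equilibrium stress in the truss formed by the wires. In this reading, the network of Corollary 3.2.2 acts as a compound lever.

## 4. Upper bounds for perturbed path flows

### 4.1. General networks

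The bounds in this subsection use standard proximity arguments, in the manner of Cook, Gerards, Schrijver and Tardos [1986]. We include them to show that Corollary 3.2.2 is sharp.

**Theorem 4.1.1.** In every network and for every $h^*$, we have $M(h^*)\le2km(k+1)^m$. If $k\le2$, then $M(h^*)\le4m+2$.

**Proof.** See Appendix B. □

For three origins, the worst amplification is therefore $2^{\Theta(m)}$, with or without planarity. Three is the least number of origins for which it is superlinear.

### 4.2. Acyclic planar networks

The networks of Section 3 satisfy every hypothesis of the next theorem except acyclicity. The proof arranges commodities in planar order at each node, an idea that goes back to Nagamochi and Ibaraki [1990]. We add a perturbation estimate.

**Theorem 4.2.1.** Suppose an acyclic network is drawn without crossings in a disc, with all zones on the boundary. Suppose some boundary arc contains every origin and no destination. Then there is a selection $\hat x(f)\in X(f)$ on $\Omega(d)$ with

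$$\|\hat x(f)-\hat x(f')\|_\infty\le4\|f-f'\|_1.$$

Every $h^*$ inducing $\hat x(f^*)$ satisfies $M(h^*)\le8km$.

**Proof.** Delete all links and nodes that lie on no O-D path. Enlarge the disc, and move each zone to the new boundary by a pendant link. These links have fixed origin flows. Number the origins $1,\dots,k$ along their arc.

For an interior node $v$, choose a path from $v$ to a destination and slit the disc along it. By acyclicity, a path ending at $v$ meets the slit only at $v$. The slit disc has $v$ and the origins on its boundary.

Number the links entering $v$ as $a_1,\dots,a_p$, in the planar order that matches the order of the origins. The Jordan curve theorem gives the following property:

(∗) If $s<s'$, and paths from $s$ and $s'$ enter $v$ by $a_e$ and $a_{e'}$ with $e>e'$, then they share a node $u\ne v$.

Put $\Phi_v=\sum_{s,e}s\,e\,x^s_{a_e}$. Maximize the vector $(\Phi_v)$ lexicographically over $H(f)$, taking the nodes in reverse topological order. Let $\hat x(f)$ be the origin flow of a maximizer.

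Suppose two used paths entered $v$ as in (∗). Exchange their $u$–$v$ portions for a small amount of flow. This preserves demands and link flows, increases $\Phi_v$, and leaves $\Phi$ unchanged at all later nodes. That contradicts maximality, so at every node the origins fill the entering links in order.

Fix $j$ and put $\psi_a=\sum_{s\le j}\hat x^s_a$. Let $\Psi_v$ be the sum of $\psi_a$ over the links leaving $v$, and let $F_e=f_{a_1}+\dots+f_{a_e}$. Then

$$\psi_{a_e}=\min(\Psi_v,F_e)-\min(\Psi_v,F_{e-1}). \tag{4.2.1}$$

Increasing $\Psi_v$ by $t$ increases these numbers by at most $t$ in total. Increasing one $f_{a_e}$ by $t$ increases $\psi_{a_e}$ by at most $t$, and decreases the later ones by at most $t$ in total. Writing $\delta$ for the difference between values at $f$ and $f'$, we obtain

$$\sum_{a\text{ into }v}|\delta\psi_a|\le\sum_{a\text{ out of }v}|\delta\psi_a|+2\sum_{a\text{ into }v}|\delta f_a|.$$

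Given an original link $b$, sum this inequality over the set $U$ of interior nodes reachable from its head, including the head itself. The terms $|\delta\psi_a|$ for links inside $U$ cancel. Links leaving $U$ are pendant, so $\delta\psi_a=0$ on them. By acyclicity, $b$ enters $U$ from outside. Hence $|\delta\psi_b|\le2\|f-f'\|_1$.

Each $\hat x^s_b$ is a difference of two such cumulative flows, which proves the first bound. Lemma 2.1(b) gives the second. □

## 5. Example

When $f$ and $d$ are integral, recursion (4.2.1) produces integral origin flows. Directed cycles destroy this property as well. Apply Theorem 3.2.1 to

$$y_j'-y_j=0,\qquad y_{j+1}-y_j-y_j'=0\quad(0\le j<T),\qquad y_T=1.$$

The resulting planar network has $O(T)$ links. Its demands and equilibrium link flows are integers of polynomial size. Its origin flows are unique and include the values $y_j=2^{j-T}$.

For $T=3$, a link of the gauge for $y_0$ carries one unit, which must be divided between two O-D pairs as $1/8$ and $7/8$. In general the required denominator is $2^{\Omega(m)}$.

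## 6. Conclusions

The path flow estimate of Qiu and Magnanti cannot be given a subexponential constant by assuming planarity, three O-D pairs, boundary zones and perfectly conditioned costs, even all together. Choosing the path flows differently does not help, because these networks represent arbitrary rational polytopes in their origin flows. A polynomial constant returns with two origins, or with a suitable initial path flow in the acyclic setting of Theorem 4.2.1. We have not determined the best constant for acyclic planar networks with a bounded number of interior zones.

## Appendix A: Proof of Lemma 3.1.1

We first treat coordinates as independent symbols. Give each row $\rho$ a point $p_\rho=(u_\rho,v_\rho)$.

**The polygons.** Suppose column $j$ has nonzero entries in rows $\rho_1,\dots,\rho_\nu$. Define cyclic sequences $\alpha_1,\dots,\alpha_{2\nu+2}$ and $\beta_1,\dots,\beta_{2\nu+2}$ as follows. For $1\le e\le\nu$:

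- put $\beta_{2e}=v_{\rho_e}$;
- put $\alpha_{2e}=u_{\rho_e}$ if $A_{\rho_ej}=1$;
- put $\alpha_{2e+1}=u_{\rho_e}$ if $A_{\rho_ej}=-1$.

All other terms are new symbols, used only for column $j$.

The *lower polygon* of $j$ has positive vertices $(\alpha_e,\beta_e)$ and negative vertices $(\alpha_{e+1},\beta_e)$, for $1\le e\le2\nu+2$. Its sides are alternately horizontal and vertical. Whenever $A_{\rho j}\ne0$, the point $p_\rho$ is a vertex with sign $A_{\rho j}$. Every other vertex has at least one new symbol as a coordinate.

The *upper polygon* is the translate of the lower one by $(\gamma_j,\gamma_j)$, with all signs reversed. Here $\gamma_j$ is another new symbol. Let $S_j$ consist of the vertices of both polygons other than the points $p_\rho$.

Consider all vertical, horizontal and diagonal lines through vertices. Their equations are

$$p_1=\alpha+\gamma,\qquad p_2=\beta+\gamma',\qquad p_1-p_2=\alpha'-\beta'.$$

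Here $(\alpha',\beta')$ is a lower vertex. The shift $\gamma$ is either zero or the symbol $\gamma_j$ of a polygon using $\alpha$, and likewise for $\gamma'$ and $\beta$.

Three such lines are concurrent identically in the symbols only if $\gamma=\gamma'$ and $(\alpha,\beta)=(\alpha',\beta')$. If $\gamma=0$, their common point is a lower vertex.

If $\gamma=\gamma_j$, then polygon $j$ uses both $\alpha$ and $\beta$. Either one of these is a new symbol, or $(\alpha,\beta)=p_\rho$ with $A_{\rho j}\ne0$. In both cases $(\alpha,\beta)$ is a lower vertex of polygon $j$, so the common point is an upper vertex.

**Numerical coordinates.** A symbol belongs to the station of the row or column that introduced it. Choose each abscissa symbol of station $e$ in $(e,e+1)$, each ordinate symbol in $(0,1)$, and each $\gamma_j$ in $(2,3)$.

To keep distinct lines distinct and avoid further triple points, we must avoid $O(L^3)$ nontrivial linear equations. Choose the symbols one at a time. Each equation forbids at most one value of the last symbol occurring in it. A grid with common denominator $O(L^3)$ therefore suffices.

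**The wires.** On each line, take the smallest segment containing its points of $\bigcup_jS_j$. Extend it at both ends by the corresponding vector $\pm D_i$, and direct it along $D_i$.

On the diagonal through $p_\rho$, these points are $p_\rho+(\gamma_j,\gamma_j)$ with $\gamma_j>2$, so the wire misses $p_\rho$. Hence the switches are exactly the points of $\bigcup_jS_j$, which proves (a).

A line containing a vertex of either polygon of column $j$ contains exactly two such vertices, of opposite signs. The only lines that can be shared between columns are the three through each $p_\rho$. Taking their wires as row wires proves (b).

Suppose $\theta$ sums to zero on every wire. The sides of upper polygon $j$ force $\theta=\sigma\eta_j$ on its vertices, for one number $\eta_j$. The diagonal wires extend this formula to the lower vertices in $S_j$. Any wire of row $\rho$ then gives $(A\eta)_\rho=0$, proving (c).

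Finally, assign each row wire to the station of its row, and every other wire to the station of its column. A column uses symbols only from its own and adjacent stations, so (d) follows from the chosen intervals. □

## Appendix B: Proof of Theorem 4.1.1

Let $h^*$ induce $x^*$, let $f$ be an equilibrium link flow, and put $g=f-f^*$.

**General $k$.** Choose any $\bar x\in X(f)$. The vector $(\bar x-x^*,g)$ lies in the subspace of vectors $(z,g')$ defined by

$$z^s\text{ is a circulation for each }s,\qquad \sum_s z^s-g'=0.$$

The conservation rows form a totally unimodular matrix. Each of the other $m$ rows is a signed sum of $k+1$ unit vectors. Expanding in these rows shows that every subdeterminant has absolute value at most $(k+1)^m$.

Write $(\bar x-x^*,g)$ as a sum of vectors of the subspace that have minimal support and agree with it in sign. Discard those whose last component is zero. The remaining sum $(z,g)$ has $z$ between $0$ and $\bar x-x^*$ in every coordinate, so $x^*+z\in X(f)$.

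By Cramer's rule, each retained term $(z',g')$ is proportional to an integer vector of subdeterminants. Since $g'\ne0$, it satisfies $\|z'\|_\infty\le(k+1)^m\|g'\|_1$. The norms $\|g'\|_1$ add up to $\|g\|_1$. Thus $\|z\|_1\le km(k+1)^m\|g\|_1$, and Lemma 2.1(b) applies.

**At most two origins.** For $k=1$, Lemma 2.1(b) gives $M(h^*)\le2$. For $k=2$, choose $x\in X(f)$ minimizing $\|z\|_1$, where $z=x^1-x^{*1}$. Decompose the circulation $z$ into weighted cycles that agree with it in sign.

Slightly reducing the weight of a cycle keeps $x^1$ nonnegative. By minimality it must make $x^2=f-x^1$ negative somewhere. So every cycle contains a link with $z_a<0$ and $x^2_a=0$. On such a link,

$$|z_a|=x^{*1}_a-f_a\le f^*_a-f_a=|g_a|.$$

The total weight of the cycles is therefore at most $\|g\|_1$, and $\|z\|_1\le m\|g\|_1$. Since $x^2-x^{*2}=g-z$, we obtain $\|x-x^*\|_1\le(2m+1)\|g\|_1$. Lemma 2.1(b) completes the proof. □
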